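\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Evaluability of paired comparison data in three-option stochastic
models: A short proof of the necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with paired comparisons whose outcome is `worse', `equal' or
`better'. The data are evaluated by maximum likelihood, either in Davidson's
model or in a Thurstone motivated model with a positive, symmetric, strictly
log-concave density. The strengths and the tie parameter are all unknown.
Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o characterized, in
terms of the graph of comparisons, the data for which the estimate exists and is
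unique. We give a short, self-contained proof of their theorem. Both likelihoods
are written as the same product over the edges of the graph, and one telescoping
estimate serves for both existence and uniqueness. The likelihood is never
differentiated, and the original assumption of a three times continuously
differentiable distribution function is not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

In sports, in marketing and in decision making, objects often have to be rated
from judgments about two of them at a time. Stochastic models treat these
judgments as random outcomes governed by unknown strengths. The classical
examples are due to Thurstone \cite{THURSTONE} and to Bradley and Terry
\cite{BT}. Ties were built into them by Glenn and David \cite{GLENN}, by Rao and
Kupper \cite{RAO} and, in a different way, by Davidson \cite{DAVIDSON}.

A data set is called \emph{evaluable} if its likelihood function has exactly one
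maximizer. For the Bradley--Terry model without ties, Ford \cite{FORD} showed
that this is a matter of strong connectivity. With ties and an unknown tie
parameter, sufficient conditions were given in \cite{DAVIDSON,CJOR,AXIOMS}.
Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o \cite{SOURCE} then
found a graph condition which is necessary and sufficient, both in Davidson's
model and in Thurstone motivated models with a smooth, positive, symmetric,
strictly log-concave density. Their proof takes the two types of model in turn,
and it relies on earlier papers for two substantial steps.

Here we give a shorter proof of the whole theorem, using nothing beyond
elementary calculus. Its starting point is that, in either model, the
probability of every outcome is the value of a single monotone function $H$ of
two variables, whose first argument is a linear form attached to an edge of the
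graph. After this observation, the only step that needs a separate argument for
each model is a midpoint inequality for $H$.

The ingredients have earlier sources. The weighted graph, the summation around a
cycle and the perturbation by shortest distances are taken from \cite{SOURCE};
the last of these is the standard construction of a potential
\cite[Chapter~8]{SCHRIJVER}. Linear inequalities that decide whether an estimate
exists belong to the theory of separation \cite{AA,SB}, and Butler and Whelan
\cite{BW} wrote them down for Davidson's model. The concavity of the
log-likelihood for ordinal and grouped data is due to Pratt \cite{PRATT} and
Burridge \cite{BURRIDGE}. We obtain the strict form that we need by the quantile
substitution known from the proof of the one-dimensional Pr\'ekopa--Leindler
inequality; see \cite{HM,GARDNER}. Our contribution is the arrangement of these
ideas into one short and complete argument.

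The paper is organized in the following way. Section~\ref{sec:models} describes
the models. Section~\ref{sec:cond} recalls the earlier conditions and states the
theorem. Section~\ref{sec:comp} compares our proof with the other available
approaches, and Section~\ref{sec:summary} is a summary. The proof itself is in
Appendix~\ref{sec:app}.

\section{The models under study}\label{sec:models}

The objects are $1,\dots,n$. For $i\ne j$, the numbers $A_{i,j,1}$, $A_{i,j,2}$
and $A_{i,j,3}$ count the decisions in which $i$ was found `worse' than, `equal'
to and `better' than $j$, respectively. Thus $A_{i,j,k}=A_{j,i,4-k}$. A model
assigns probabilities $p_{i,j,k}=p_{j,i,4-k}$ to these outcomes, and independent
decisions have the likelihood
\begin{equation}\label{eq:L}
L=\prod_{i<j}\ \prod_{k=1}^{3}p_{i,j,k}^{\,A_{i,j,k}}.
\end{equation}
In both models below the probabilities are positive, so $L$ and $\log L$ have
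the same maximizers.

\subsection{Three-option Thurstone motivated models (THMM3)}

Let $\mathbb{F}_0$ be the set of distribution functions $F$ on $\mathbb{R}$ that
have a positive, even density $f$ with $\log f$ strictly concave. Such an $f$ is
continuous, because a concave function on $\mathbb{R}$ is. The class
$\mathbb{F}$ of \cite{SOURCE} consists of the three times continuously
differentiable members of $\mathbb{F}_0$, and it includes the Gaussian and
logistic distributions.

The parameters are the strengths $\underline m=(m_1,\dots,m_n)$, with $m_1=0$,
and a threshold $d>0$. The probabilities are
\begin{equation}\label{eq:T}
\begin{aligned}
p_{i,j,2}&=F(d-(m_i-m_j))-F(-d-(m_i-m_j)),\\
p_{i,j,3}&=1-F(d-(m_i-m_j)).
\end{aligned}
\end{equation}

\subsection{Davidson's model (D3)}

Here the parameters are $\pi_1,\dots,\pi_n>0$, with sum $1$, and $\nu>0$. The
probabilities are
\begin{equation}\label{eq:D}
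p_{i,j,2}=\frac{\nu\sqrt{\pi_i\pi_j}}{\pi_i+\pi_j+\nu\sqrt{\pi_i\pi_j}},
\qquad
p_{i,j,3}=\frac{\pi_i}{\pi_i+\pi_j+\nu\sqrt{\pi_i\pi_j}}.
\end{equation}
We use the coordinates
\begin{equation}\label{eq:coord}
m_i=\tfrac12\log(\pi_i/\pi_1),\qquad d=\log\nu .
\end{equation}
They map the parameter set bijectively onto the vector space
\[
V=\{\theta=(\underline m,d)\in\mathbb{R}^{n}\times\mathbb{R}:\ m_1=0\}.
\]
So the \emph{admissible} parameters are all points of $V$ in D3, and the points
of $V$ with $d>0$ in THMM3.

\section{Conditions of evaluability}\label{sec:cond}

\begin{definition}[Weighted graph of comparisons \cite{SOURCE}]
The directed multigraph $G$ has the nodes $1,\dots,n$. For each ordered pair
$(i,j)$ of distinct nodes, it has a `better' edge $e\colon i\to j$ of weight
$w_e=-1$ if $A_{i,j,3}>0$, and an `equal' edge $e\colon i\to j$ of weight
$w_e=+1$ if $A_{i,j,2}>0$. The weight $w(W)$ of a walk $W$ is the sum of the
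weights of its edges.
\end{definition}

The `equal' edges come in opposite pairs. Walks, paths and cycles always follow
the direction of the edges, and a cycle may have just two edges.

\subsection{Earlier conditions}

Davidson's sufficient condition \cite{DAVIDSON} asks for at least one tie and
for strong connectivity through `better' edges alone. The weaker sufficient
condition of \cite{AXIOMS} asks for a tie, for strong connectivity of $G$, and
for one cycle of `better' edges. For D3, Butler and Whelan \cite{BW} derived
from \cite{AA} an iterative procedure, based on transitive closures, for finding
the outcomes whose estimated probability is $0$ or $1$.

\subsection{The main theorem: necessary and sufficient condition in THMM3 and D3}

The following is Theorem~1 of \cite{SOURCE}, with $\mathbb{F}_0$ in place of
$\mathbb{F}$.

\begin{theorem}\label{thm}
Consider THMM3 with $F\in\mathbb{F}_0$, or D3. The likelihood \eqref{eq:L} has
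exactly one maximizer among the admissible parameters if and only if the
following three conditions hold.
\begin{description}
\item[A-NS] Some $A_{i,j,2}$ is positive.
\item[B-NS] Whenever the objects are split into two nonempty classes, either an
`equal' edge joins the classes, or `better' edges run between them in both
directions.
\item[C-NS] Some cycle of $G$ has more `better' edges than `equal' edges.
\end{description}
\end{theorem}

Condition A-NS says that $G$ has a \emph{cycle of positive weight}, since two
opposite `equal' edges form one. Condition B-NS says that every nonempty proper
set of nodes is entered by an edge, that is, $G$ is \emph{strongly connected}.
Condition C-NS says that $G$ has a \emph{cycle of negative weight}. Allowing
repeated nodes in C-NS would change nothing, because a closed walk splits into
cycles.

Theorem~\ref{thm} is proved in Appendix~\ref{sec:app}.

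\section{Comparison with the earlier approaches}\label{sec:comp}

The only earlier proof of the theorem that we know of is the one in
\cite{SOURCE}. Table~\ref{tab} shows what replaces each of its parts.

\begin{table}[ht]
\caption{The steps of the two proofs}\label{tab}
\centering\small
\begin{tabular}{|p{1.9cm}|p{4.9cm}|p{3.9cm}|}
\hline
Step & Proof in \cite{SOURCE} & Present proof\\\hline
Existence &
Lower and upper bounds on the tie parameter, model by model. The strengths are
bounded by reference to \cite{AXIOMS} in THMM3 and by induction in D3. &
One telescoping sum for both models (Lemma~\ref{lem:bound}).\\\hline
Uniqueness &
Strict concavity, quoted from earlier work on log-concave measures in THMM3. A
Hessian computation, left to the reader, in D3. &
A midpoint inequality, proved in full (Lemma~\ref{lem:mid}), and
Lemma~\ref{lem:bound} with $c=0$.\\\hline
Necessity &
Separate arguments for the three conditions, with eight lemmas and a proposition
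for C-NS. &
Monotonicity of $H$, applied to three explicit vectors.\\\hline
\end{tabular}
\end{table}

One could also start from a general theorem on separation in regression models.
Classical results of this kind are \cite{AA,SB}, and recent treatments are
\cite{SHR,KOSMIDIS}. Each model would then have to be put into regression form,
with the hypotheses on rank and strict concavity verified. The resulting linear
inequalities would still have to be translated into A-NS, B-NS and C-NS. That
translation amounts to the case $c=0$ of Lemma~\ref{lem:bound} together with the
three vectors of Subsection~\ref{sub:nec}. Since the case $c>0$ has the same
proof and gives existence directly, a separation theorem is not needed.

\section{Summary}\label{sec:summary}

In Davidson's model, and in Thurstone motivated models with $F\in\mathbb{F}_0$,
three-option data are evaluable exactly when $G$ is strongly connected and has
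cycles of both signs. We derived this theorem of \cite{SOURCE} from a common
product form of the likelihood. The proof also shows the role of each property
of $H$: decay at $-\infty$ gives existence, the midpoint inequality gives
uniqueness, and monotonicity gives necessity. The log-concavity of the density
is needed only for the midpoint inequality.

\appendix
\section{Appendix: proof of Theorem \ref{thm}}\label{sec:app}

\subsection{A common form of THMM3 and D3}

For $x\in\mathbb{R}$ and $y\in\mathbb{R}\cup\{\infty\}$, put
\[
H(x,y)=
\begin{cases}
\max\{F(x)-F(-y),\,0\} & \text{in THMM3},\\[2pt]
\bigl(1+\exp(-x)+\exp(-y)\bigr)^{-1} & \text{in D3},
\end{cases}
\]
where $F(-\infty)=\exp(-\infty)=0$. In both cases $H$ is continuous,
nondecreasing in each variable, and takes values in $[0,1]$. Moreover,
$H(x,\infty)\to0$ as $x\to-\infty$.

To each edge $e\colon i\to j$ of $G$ attach the linear form
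\[
x_e(\theta)=m_i-m_j+w_e\,d
\]
on $V$, together with an exponent $a_e>0$ and a second argument $y_e(\theta)$:
\[
\begin{array}{c|c|c|c}
\text{type of }e & a_e & y_e\text{ in THMM3} & y_e\text{ in D3}\\\hline
\text{`better'} & A_{i,j,3} & \infty & 2(m_i-m_j)\\
\text{`equal'} & A_{i,j,2}/2 & m_j-m_i+d & m_j-m_i+d
\end{array}
\]
For admissible $\theta$, the value $H(x_e,y_e)$ equals $p_{i,j,3}$ on a `better'
edge and $p_{i,j,2}$ on an `equal' edge. In THMM3 this follows from \eqref{eq:T}
and $F(-z)=1-F(z)$. In D3, divide the top and bottom of each fraction in
\eqref{eq:D} by the top, and use \eqref{eq:coord}. Each tie is shared between
two opposite edges, so
\begin{equation}\label{eq:prod}
L(\theta)=\prod_{e}H\bigl(x_e(\theta),y_e(\theta)\bigr)^{a_e}.
\end{equation}
We use \eqref{eq:prod} to define $L$ as a continuous function on all of $V$.

\subsection{Sufficiency}

Assume A-NS, B-NS and C-NS. In THMM3 the factor of an `equal' edge vanishes when
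$x_e+y_e=2d\le0$, so $L=0$ at the points that are not admissible. In both
models, therefore, it is enough to show that $L$ has exactly one maximizer
on~$V$.

\begin{lemma}\label{lem:bound}
Under A-NS, B-NS and C-NS, let $\theta\in V$ and $c\ge0$ satisfy
$x_e(\theta)\ge-c$ for every edge $e$. Then $|d|\le nc$, and $|m_i|\le n(n+1)c$
for every $i$.
\end{lemma}

\begin{proof}
Let $W$ be a path from $i$ to $j$, or a cycle through $i=j$. It has at most $n$
edges, so $|w(W)|\le n$ and
\[
m_i-m_j+w(W)\,d=\sum_{e\in W}x_e(\theta)\ge-nc .
\]
A cycle with $w(W)\ge1$ and a cycle with $w(W)\le-1$ give $|d|\le nc$. Paths
from $i$ to $1$ and from $1$ to $i$ then give
$|m_i|\le nc+n|d|\le n(n+1)c$.
\end{proof}

\subsubsection{Existence}

Let $L_0=L(\underline 0,1)>0$. The set $K=\{\theta\in V: L(\theta)\ge L_0\}$ is
closed and nonempty. No factor of \eqref{eq:prod} exceeds $1$, so on $K$ every
edge satisfies
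\[
H(x_e,\infty)^{a_e}\ge H(x_e,y_e)^{a_e}\ge L_0 .
\]
Since $H(x,\infty)\to0$ as $x\to-\infty$, there is a $c\ge0$ such that
$x_e\ge-c$ on $K$ for all $e$. By Lemma~\ref{lem:bound}, $K$ is compact. Hence
$L$ attains a maximum on $K$, and this is its maximum on $V$.

\subsubsection{Uniqueness}

\begin{lemma}\label{lem:mid}
Let $P_k=H(x_k,y_k)>0$ for $k=0,1$, where $y_0$ and $y_1$ are both finite or
both $\infty$. Put $\bar x=(x_0+x_1)/2$ and $\bar y=(y_0+y_1)/2$. Then
\[
H(\bar x,\bar y)\ge\sqrt{P_0P_1},
\]
and the inequality is strict if $x_0\ne x_1$.
\end{lemma}

\begin{proof}
In D3, after taking reciprocals, this is the Cauchy--Schwarz inequality for the
two vectors $\bigl(1,\exp(-x_k/2),\exp(-y_k/2)\bigr)$. They are not proportional
if $x_0\ne x_1$.

In THMM3, let $s_k(t)=F^{-1}\bigl(F(-y_k)+tP_k\bigr)$ for $0<t<1$. As $f$ is
positive and continuous, $s_k$ is continuously differentiable. It increases from
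$-y_k$ to $x_k$, and $f(s_k)\,s_k'=P_k$. The mean $(s_0+s_1)/2$ increases from
$-\bar y$ to $\bar x$. Substituting it in $\int_{-\bar y}^{\bar x}f$, we get
\[
H(\bar x,\bar y)
=\int_0^1 f\Bigl(\frac{s_0+s_1}{2}\Bigr)\frac{s_0'+s_1'}{2}\,\mathrm{d}t
\ \ge\int_0^1\sqrt{f(s_0)f(s_1)}\,\sqrt{s_0's_1'}\,\mathrm{d}t
=\sqrt{P_0P_1},
\]
by the concavity of $\log f$ and the inequality of the arithmetic and geometric
means. If $x_0\ne x_1$, then $s_0(t)\ne s_1(t)$ for all $t$ near $1$. There the
first integrand is strictly larger than the second, because $\log f$ is strictly
concave.
\end{proof}

Let $\theta_0$ and $\theta_1$ be maximizers. All factors of \eqref{eq:prod} are
positive at both points. Each $x_e$ is linear, and each $y_e$ is linear or
identically $\infty$. If $x_e(\theta_0)\ne x_e(\theta_1)$ for some edge, then
Lemma~\ref{lem:mid}, applied to every factor, would give
\[
L\Bigl(\frac{\theta_0+\theta_1}{2}\Bigr)>\sqrt{L(\theta_0)L(\theta_1)}=\max L .
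\]
So $x_e(\theta_0-\theta_1)=0$ for every $e$, and Lemma~\ref{lem:bound} with
$c=0$ gives $\theta_0=\theta_1$.

\subsection{Necessity}\label{sub:nec}

Suppose that one of the three conditions fails. We choose a vector
$v=(\underline u,t)\in\mathbb{R}^n\times\mathbb{R}$ such that
\begin{equation}\label{eq:dir}
\begin{aligned}
u_j&\le u_i+w_e\,t &&\text{on every edge } e\colon i\to j,\\
u_j&\le u_i &&\text{on every `better' edge } i\to j.
\end{aligned}
\end{equation}
\begin{itemize}
\item If A-NS fails, all weights are $-1$. Take $\underline u=\underline 0$ and
$t=-1$.
\item If B-NS fails, some nonempty proper set $S$ of nodes is entered by no
edge. Take the indicator vector of $S$ as $\underline u$, and $t=0$.
\item If C-NS fails, deleting a cycle from a walk never increases its weight.
There are finitely many paths, so among the walks ending at $j$, the walk with
no edges included, there is one of least weight. Call this weight $u_j$, and
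take $t=1$. Appending $e\colon i\to j$ to a lightest walk ending at $i$ gives
$u_j\le u_i+w_e$, which implies both lines of \eqref{eq:dir}.
\end{itemize}
Subtract $u_1$ from every coordinate of $\underline u$. This preserves
\eqref{eq:dir}, and in each case $v$ is now a nonzero element of $V$.

The first line of \eqref{eq:dir} says that $x_e(v)\ge0$ for every edge. Every
finite $y_e$ also satisfies $y_e(v)\ge0$: on an `equal' edge it is the form $x$
of the opposite edge, and on a `better' edge the second line applies. By
\eqref{eq:prod} and the monotonicity of $H$,
\[
L(\theta+\varepsilon v)\ge L(\theta)
\qquad\text{for all }\theta\in V\text{ and }\varepsilon>0 .
\]
If $\theta$ is admissible, then for small $\varepsilon>0$ the point
$\theta+\varepsilon v\ne\theta$ is admissible too. Hence no admissible $\theta$
can be the only maximizer. This completes the proof of Theorem~\ref{thm}.\qed

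\end{document}
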